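\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt,topsep=3pt}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\by}[2]{\overset{\textup{(#1)}}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Warm-Up and the Sample Complexity of\\ Softmax Policy Gradient for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

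\begin{document}
\maketitle

\begin{abstract}
We prove that with a geometrically increasing learning rate, the last iterate of unmodified softmax policy gradient has expected suboptimality $O(\log(n)\sqrt{k/n})$ after $n$ rounds on every $k$-armed stochastic bandit. This is minimax optimal up to the logarithm, and the schedule does not depend on the gaps. The increase is necessary. When $k \geq \log(n)$, the best non-increasing schedule has worst-case error $(k/n)^{1/3}$ and the best schedule with a polynomial warm-up of degree $p$ has worst-case error $(k/n)^{(p+1)/(2p+3)}$, both up to logarithmic factors.
\end{abstract}

\section{Introduction}

A learner chooses among $k \geq 2$ actions for $n \geq k$ rounds. Action $a$ pays independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_a$. We label the actions so that the first is optimal and write $\Delta_a = \mu_1 - \mu_a$. Ties and arbitrarily small gaps are allowed. The learner runs Algorithm~1 with a deterministic schedule of learning rates. It uses one sample per update and no regularisation or forced exploration.

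\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\texttt{input:} schedule $\eta_1,\ldots,\eta_n \geq 0$\\
\texttt{set} $\theta_1 = 0 \in \mathbb R^k$\\
\texttt{for} $t = 1,\ldots,n$\texttt{:}\\
\hspace*{1.5em}\texttt{play} $A_t \sim \pi_t$, where $\pi_{t,a} \propto \exp(\theta_{t,a})$, and receive $Y_t$\\
\hspace*{1.5em}\texttt{set} $\theta_{t+1,a} = \theta_{t,a} + \eta_t Y_t(\ind_{A_t = a} - \pi_{t,a})$ for every $a$\\
\texttt{return} $\pi_{n+1}$
\end{minipage}}

\smallskip
Algorithm 1: Policy gradient with a schedule.
\end{center}

The suboptimality of the policy $\pi_t$ is $R_t = \sum_a \pi_{t,a}\Delta_a$. We ask how small a schedule can make $R_{n+1}$, uniformly over bandits.

Let $\Dmin$ and $\Dmax$ be the smallest positive gap and the largest gap. \citet{L26b} bounds the regret when the learning rate is a constant of order $\Dmin^2/(\Dmax\log(n))$. He suggests that the rate could be raised once the logits have made enough progress, but points out that the learner cannot observe this progress. Our first theorem shows that no observation is needed, because progress is guaranteed by the cumulative learning rate
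\[
H_t = \sum_{s=1}^t \eta_s \,.
\]
In his condition one may replace $\Dmin$ by any target accuracy $\eps$, and $\Dmax$ by a known bound $r_t$ on the order of the current suboptimality.

\begin{theorem}\label{thm:upper}
Let $\eps,\delta \in (0,1)$, $L = \log(5kn/\delta)$ and $r_t = \max\bigl(\eps, \frac{k}{k + H_{t-1}}\bigr)$. Suppose that
\begin{equation}\label{eq:cond}
\eta_t \leq \frac{\eps^2}{500 L r_t} \qquad \text{for all } t \leq n \,.
\end{equation}
Then with probability at least $1-\delta$ we have $R_t \leq C r_t$ for all $t \leq n+1$, where $C$ is a universal constant.
\end{theorem}

Equality in \eqref{eq:cond} gives a geometric warm-up:
\begin{equation}\label{eq:geo}
\eta_t = \frac{\eps^2}{500L}\min\left\{\Bigl(1 + \frac{\eps^2}{500kL}\Bigr)^{t-1},\ \frac1\eps\right\} \,.
\end{equation}

\begin{corollary}\label{cor:geo}
If $n \geq 1000\, kL\log(1/\eps)/\eps^2$, then the schedule \eqref{eq:geo} ensures that $R_{n+1} \leq C\eps$ with probability at least $1-\delta$. In particular, there is a schedule depending only on $k$ and $n$ for which $\E[R_{n+1}] = O(\log(n)\sqrt{k/n})$ on every bandit.
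\end{corollary}

Every algorithm has worst-case expected error $\Omega(\sqrt{k/n})$ \citep{BMS11}, so only the logarithm can be improved.

Our second theorem shows that the usual schedules do not attain this rate. For $q \geq 1$, call a schedule \emph{$q$-regular} if $\eta_t \leq \min(1, qH_t/t)$ for all $t$. A schedule bounded by $1$ is $q$-regular whenever $\eta_t/t^{q-1}$ is non-increasing, since then $H_t \geq \eta_t\sum_{s \leq t}(s/t)^{q-1} \geq t\eta_t/q$. So $q=1$ covers constant and decaying rates, and $q = p+1$ covers a warm-up proportional to $t^p$, of any length, followed by any decay.

\begin{theorem}\label{thm:lower}
For each $q \geq 1$ there are constants $c_q, C_q > 0$ such that whenever $\max(8,\log(n)) \leq k \leq n$,
\[
\frac{c_q}{\log(n)}\Bigl(\frac kn\Bigr)^{\frac{q}{2q+1}}
\ \leq\ \inf_{q\text{-regular }(\eta_t)}\ \sup_{\text{bandits}}\ \E[R_{n+1}]
\ \leq\ C_q\Bigl(\frac{k\log(n)}{n}\Bigr)^{\frac{q}{2q+1}} \,.
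\]
\end{theorem}

Hence, ignoring logarithms and with at least logarithmically many actions, the number of samples that Algorithm~1 needs for accuracy $\eps$ is as follows.
\begin{center}
\begin{tabular}{l|cccc}
warm-up & none & linear & degree $p$ & geometric \\ \hline
samples & $k/\eps^{3}$ & $k/\eps^{5/2}$ & $k/\eps^{2+1/(p+1)}$ & $k/\eps^{2}$
\end{tabular}
\end{center}

The exponents come from two competing requirements. The schedule must reach $H_n \approx k/\eps$ for the policy to react to gaps of size $\eps$. But when two good actions are surrounded by bad ones, the algorithm chooses between them while $H_t$ is of order $k$, and it gives very little weight to later data. This first stretch must therefore last about $k/\eps^2$ rounds.

\paragraph{Additional notation}
Write $\cF_t$ for the $\sigma$-algebra of the first $t$ rounds, and $\bbP_t$ and $\E_t$ for probability and expectation given $\cF_t$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Let
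\[
W_t = \sum_a \exp(\theta_{t,a}) \,, \qquad u_{t,a} = \exp(-\theta_{t,a}) \,, \qquad \gamma_t = \eta_t/W_t \,, \qquad D_{t,a} = \theta_{t+1,a} - \theta_{t,a} \,.
\]
Then $u_{t,a}\pi_{t,a} = 1/W_t$ for every $a$. The logits sum to zero, so $W_t \geq k$ by convexity. The update rule gives
\begin{equation}\label{eq:D}
|D_{t,a}| \leq \eta_t \,, \qquad \E_{t-1}[D_{t,a}] = \eta_t\pi_{t,a}(R_t - \Delta_a) \,, \qquad \E_{t-1}[D_{t,a}^2] \leq \eta_t^2\pi_{t,a} \,.
\end{equation}
For $|z| \leq 1$ we have $0 \leq e^z - 1 - z \leq z^2$ and $|e^z - 1| \leq 2|z|$. Consequently, when $\eta_t \leq 1$,
\begin{equation}\label{eq:u}
|u_{t+1,a} - u_{t,a}| \leq 2\eta_t u_{t,a} \qquad\text{and}\qquad \E_{t-1}[(u_{t+1,a} - u_{t,a})^2] \leq 4\eta_t\gamma_t u_{t,a} \,.
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}

To first order, the drift of $u_{t,a}$ is $\gamma_t(\Delta_a - R_t)$. This suggests that $u_{t,a} \approx \lambda_t + \Delta_a x_t$, where
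\[
x_t = \sum_{s<t}\gamma_s \qquad\text{and}\qquad \lambda_t = 1 - \sum_{s<t}\gamma_s R_s \,.
\]
We show that this approximation is accurate enough to resolve gaps of order $\eps$. No attempt is made to keep the optimal logit near the top, which cannot be done when the gaps are tiny. Let $X_t = 1 + x_t$.

\begin{definition}
$G_t$ is the event that $|u_{t,a} - \lambda_t - \Delta_a x_t| \leq \eps X_t + \Delta_a x_t/2$ for all $a$.
\end{definition}

We work with the normalised quantities $v_{t,a} = u_{t,a}/X_t$ and $\ell_t = \lambda_t/X_t$. The potential is
\begin{equation}\label{eq:rho}
\rho_t = \frac{k}{W_tX_t} = \sum_a \pi_{t,a}v_{t,a} = \frac{k}{\sum_a 1/v_{t,a}} \,.
\end{equation}
Note that $\gamma_t/X_t = \eta_t\rho_t/k$. The next three lemmas assume \eqref{eq:cond}, which implies that $\eta_t \leq \eps/(500L)$. They are proved in Sections~\ref{sec:good}--\ref{sec:keep}. The first relates the potential to the suboptimality.

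\begin{lemma}\label{lem:good}
If $G_1,\ldots,G_t$ hold, then:
\begin{enumerate}
\item $-\eps \leq \ell_t \leq 2r_t$.
\item $v_{t,a} \leq 3r_t + \frac32\Delta_a x_t/X_t$ for all $a$. Hence $\rho_t \leq 3r_t + \frac32 R_t$.
\item $v_{t,a} \geq \Delta_a/12$ whenever $\Delta_a \geq 24\eps$. Hence $R_t \leq 24\eps + 12\rho_t$.
\end{enumerate}
\end{lemma}

Part (ii) also shows that the noise in $v_{t,a}$ for good actions shrinks with $r_t$. This is what allows the learning rate to grow, and it is the main input to the second lemma.

\begin{lemma}\label{lem:track}
$\bbP(G_1 \cap \cdots \cap G_{n+1}) \geq 1 - 4\delta/5$.
\end{lemma}

The third lemma says that a logit cannot fall far while its action is noticeably better than the current policy.

\begin{lemma}\label{lem:keep}
With probability at least $1-\delta/5$ the following holds for all $a$ and all $s \leq t \leq n+1$. If $R_i \geq \Delta_a + \eps$ for every $s \leq i < t$, then $\theta_{t,a} \geq \theta_{s,a} - 1$.
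\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that the events in Lemmas~\ref{lem:track} and~\ref{lem:keep} hold. Fix $t \leq n+1$ and let $r = r_t$. Since $R_t \leq 1$, we may assume that $r \leq 1/2$. We first find a recent round in which the potential is small, and then show that it has not grown much since.

Let $s_0$ be the first round with $k + H_{s_0-1} \geq k/(2r)$. Because $k + H_{t-1} \geq k/r$, we have $s_0 \leq t$ and
\begin{equation}\label{eq:mass}
\sum_{s=s_0}^{t-1}\eta_s \geq \frac{k}{2r} - 1 \geq \frac{k}{4r} \,.
\end{equation}
For $s_0 \leq s \leq t$ we have $r_s \leq 2r$, so $\ell_s \in [-r,4r]$ by Lemma~\ref{lem:good}(i). Call such a round \emph{high} if $\rho_s > 45r$. By Lemma~\ref{lem:good}(ii), a high round has $R_s \geq 26r$, and therefore
\[
\ell_s - \ell_{s+1} \by{a}{=} \frac{\gamma_s(\ell_s + R_s)}{X_{s+1}} \by{b}{\geq} \frac{\eta_s\rho_s}{2k}\cdot 25r \geq \frac{500\,\eta_s r^2}{k} \qquad\text{if } s < t \,.
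\]
Here (a) follows from the definitions and (b) uses $X_{s+1} \leq 2X_s$. If every round in $[s_0,t-1]$ were high, then \eqref{eq:mass} would give $\ell_{s_0} - \ell_t \geq 125r$. This is impossible, since $\ell_{s_0} - \ell_t \leq 5r$.

So there is a last round $s \in [s_0,t]$ that is not high. We claim that $v_{t,a} \leq 24v_{s,a}$ for every $a$. This is trivial if $s=t$, so suppose that $s<t$.
\begin{enumerate}
\item If $\Delta_a \leq 24r$, then $R_i \geq 26r \geq \Delta_a + \eps$ for $s < i < t$. Lemma~\ref{lem:keep} gives $\theta_{t,a} \geq \theta_{s+1,a} - 1 \geq \theta_{s,a} - 2$. Since $X_t \geq X_s$, it follows that $v_{t,a} \leq e^2v_{s,a}$.
\item If $\Delta_a > 24r$, then parts (ii) and (iii) of Lemma~\ref{lem:good} give $v_{t,a} \leq 2\Delta_a \leq 24v_{s,a}$.
\end{enumerate}
The last expression in \eqref{eq:rho} now shows that $\rho_t \leq 24\rho_s \leq 1080r$. By Lemma~\ref{lem:good}(iii), $R_t \leq 13000r$.
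\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geo}]
Let $\alpha = \eps^2/(500kL)$. By induction, $1 + H_{t-1}/k = (1+\alpha)^{t-1}$ up to and including the first round in which the right side is at least $1/\eps$. Hence $1/r_t = \min\{(1+\alpha)^{t-1},1/\eps\}$ for all $t$, and \eqref{eq:cond} holds with equality. If $n \geq 2\log(1/\eps)/\alpha$, then $r_{n+1} = \eps$, which proves the first claim. For the second, take $\delta = 1/n$ and let $\eps$ be a large constant multiple of $\log(n)\sqrt{k/n}$. The claim is trivial if this is at least $1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:good}}\label{sec:good}

Dividing by $X_s$ in the definition of $G_s$ shows that for $s \leq t$ and all $a$,
\begin{equation}\label{eq:sandwich}
\ell_s - \eps + \frac{\Delta_a x_s}{2X_s} \leq v_{s,a} \leq \ell_s + \eps + \frac{3\Delta_a x_s}{2X_s} \,.
\end{equation}
Since $v_{t,1} > 0$ and $\Delta_1 = 0$, we get $\ell_t \geq -\eps$. For the upper bound in (i) we may assume that $\ell_t > 2\eps$. The sequence $(\lambda_s)$ is non-increasing and $(X_s)$ is non-decreasing, so $\ell_s > 2\eps$ for all $s \leq t$. By \eqref{eq:rho} and \eqref{eq:sandwich}, $\rho_s \geq \ell_s/2$. Therefore, for $s<t$,
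\[
\frac{1}{\ell_{s+1}} \geq \frac{X_{s+1}}{\lambda_s} = \frac{1 + \eta_s\rho_s/k}{\ell_s} \geq \frac{1}{\ell_s} + \frac{\eta_s}{2k} \,.
\]
Summing from $\ell_1 = 1$ gives $1/\ell_t \geq 1 + H_{t-1}/(2k) \geq 1/(2r_t)$, which proves (i). Part (ii) follows from (i) and \eqref{eq:sandwich}, and then by averaging over $a \sim \pi_t$.

For (iii), suppose that $\Delta_a \geq 24\eps$, so that $\eps \leq 1/24$. If $x_t \leq 1/2$, then $\lambda_t \geq 1 - x_t \geq 1/2$ and $\ell_t \geq 1/3$. Hence $v_{t,a} \geq 1/3 - \eps \geq \Delta_a/12$. If $x_t > 1/2$, then $x_t/X_t \geq 1/3$ and $v_{t,a} \geq \Delta_a/6 - 2\eps \geq \Delta_a/12$. Thus $\Delta_a \leq 24\eps + 12v_{t,a}$ for every action, and averaging completes the proof.

\section{Proof of Lemma~\ref{lem:track}}

We use the inequality of \citet{F75}. If a martingale $(M_t)$ starts at zero, has increments bounded by $m$ in absolute value, and its conditional variances sum to at most $V$, then
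\[
\bbP\Bigl(\max_t |M_t| \geq y\Bigr) \leq 2\exp\left(-\frac{y^2}{2V + 2my/3}\right) \,.
\]
Fix $a$ and let $N_t = u_{t,a} - \lambda_t - \Delta_a x_t$ and $B_t = \eps X_t + \Delta_a x_t/2$. Then $N_1 = 0$. The sequence $(B_t)$ is non-decreasing and lies in $[\eps,(n+1)\eps]$. Moreover $B_{s+1}$ is $\cF_{s-1}$-measurable, because $\gamma_s$ is.

By \eqref{eq:D}, $\gamma_s(R_s - \Delta_a) = u_{s,a}\E_{s-1}[D_{s,a}]$. Hence $N_{s+1} - N_s = \xi_s + \zeta_s$, where
\[
\xi_s = u_{s+1,a} - \E_{s-1}[u_{s+1,a}] \qquad\text{and}\qquad \zeta_s = u_{s,a}\E_{s-1}\bigl[e^{-D_{s,a}} - 1 + D_{s,a}\bigr] \in [0,\eta_s\gamma_s] \,.
\]
Since $\eta_s \leq \eps/2$,
\begin{equation}\label{eq:bias}
0 \leq \sum_{s<t}\zeta_s \leq \eps x_t/2 \leq B_t/2 \,.
\end{equation}
Let $\kappa = 1/(500L)$. On $G_1 \cap \cdots \cap G_s$, Lemma~\ref{lem:good}(ii) and $r_s \geq \eps$ give $u_{s,a} \leq 3r_sB_s/\eps$. By \eqref{eq:cond}, $\eta_su_{s,a} \leq 3\kappa\eps B_s$. Then \eqref{eq:u} yields
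\begin{equation}\label{eq:xi}
|\xi_s| \leq 12\kappa B_s \qquad\text{and}\qquad \E_{s-1}[\xi_s^2] \leq 12\kappa B_s\,\eps\gamma_s \,.
\end{equation}
For each $b \in \{2^j\eps : 0 \leq j \leq n\}$ define a martingale
\[
M^b_t = \sum_{s<t}\xi_s\,\ind\{G_1,\ldots,G_s \text{ hold and } B_{s+1} \leq b\} \,.
\]
Because $\eps x_{s+1} \leq B_{s+1}$, the sum of $\eps\gamma_s$ over the rounds with $B_{s+1} \leq b$ is at most $b$. By \eqref{eq:xi}, Freedman's inequality applies with $m = 12\kappa b$ and $V = 12\kappa b^2$. It gives
\[
\bbP\Bigl(\max_t|M_t^b| \geq b/4\Bigr) \leq 2\exp\Bigl(-\frac{1}{416\kappa}\Bigr) \leq 2e^{-L} \,.
\]
There are at most $2kn$ pairs $(a,b)$, so with probability at least $1 - 4\delta/5$ none of these events occurs. In that case we prove $G_t$ by induction. Suppose that $G_1,\ldots,G_{t-1}$ hold. Given $a$, choose $b$ with $b/2 < B_t \leq b$. Then $|\sum_{s<t}\xi_s| = |M_t^b| < B_t/2$, and with \eqref{eq:bias} we get $|N_t| \leq B_t$.

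\section{Proof of Lemma~\ref{lem:keep}}\label{sec:keep}

Fix $a$ and $s \leq n$. If $R_i \geq \Delta_a + \eps$, then \eqref{eq:D} and $L\eta_i \leq \eps$ imply that
\[
\E_{i-1}[\exp(-LD_{i,a})] \leq 1 - L\eta_i\pi_{i,a}\eps + L^2\eta_i^2\pi_{i,a} \leq 1 \,.
\]
So $\exp(L(\theta_{s,a} - \theta_{t,a}))$, stopped at the first $t \geq s$ with $R_t < \Delta_a + \eps$, is a non-negative supermartingale started at $1$. By Ville's inequality it reaches $e^L$ with probability at most $e^{-L}$. A union bound over the $kn$ pairs $(a,s)$ finishes the proof.

\section{Proof of Theorem~\ref{thm:lower}}

The work is in the lower bound. Let $K = C_0q^2$, where $C_0$ is a sufficiently large universal constant. The constants $c$ and $C$ below do not depend on $C_0$.

Multiplying all rewards by a factor in $(0,1]$ has the same effect on the logits as multiplying the schedule by that factor, and it scales the gaps by the same factor. At the cost of a constant depending on $q$, we may therefore assume that
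\begin{equation}\label{eq:small}
\eta_t \leq \min\Bigl(\frac{1}{128K},\ \frac{qH_t}{t}\Bigr) \qquad\text{for all } t \,.
\end{equation}
Suppose for now that $H_n \geq k/64$, and let $T$ be the first round with $H_T \geq k/64$. Then $H_T \leq k/32$, and at least $2Kk$ of the first $T$ learning rates are positive. Set
\[
\Delta = \sqrt{k/T} \leq 1/4 \qquad\text{and}\qquad h = 2^{-14}\sqrt K\,\Delta \,.
\]
We use the Bernoulli bandit with means $(\frac12 + \Delta, \frac12, 0,\ldots,0)$. The idea of hiding two close actions among many bad ones is due to \citet{L26a}. Define
\begin{gather*}
S_t = \theta_{t,1} + \theta_{t,2} \,, \qquad Z_t = \theta_{t,2} - \theta_{t,1} \,, \qquad U_t = u_{t,1} - u_{t,2} \,, \\
w_t = \exp(S_t/2) \,, \qquad p_t = \pi_{t,1} + \pi_{t,2} \,.
\end{gather*}
Both $Z_t$ and $U_t$ are positive exactly when the wrong action is ahead. The following four lemmas are proved in Sections~\ref{sec:facts}--\ref{sec:lock}. The first shows, among other things, that the total weight $\sum_t\gamma_t$ given to the data is bounded in expectation.

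\begin{lemma}\label{lem:facts}
The following hold:
\begin{enumerate}
\item $S_{t+1} - S_t = \eta_tY_t(1-p_t) \in [0,1]$ and $\E_{t-1}[Y_t] \geq p_t/2$ for $t \leq n$.
\item $S_t \leq 4\log(n)$, $\theta_{t,1} \geq -2\log(n)$ and $ck \leq (1-p_t)W_t \leq k$ for $t \leq n+1$.
\item $\E_s[\sum_{t=s+1}^n\gamma_t] \leq C$ for every stopping time $s \leq n$.
\end{enumerate}
\end{lemma}

The second shows that noise in the first $T$ rounds can give the wrong action a head start.

\begin{lemma}\label{lem:start}
$\bbP(U_{T+1} \geq 2h) \geq \exp(-12K)/4$.
\end{lemma}

Let $\tau$ be the first $t \geq T+1$ such that $U_t < h$, $Z_t \geq 6$ or $t = n+1$. Since $\theta_t$ is $\cF_{t-1}$-measurable, $\tau - 1$ is a stopping time. The last two lemmas show that the head start can survive until it is a clear lead, and that a clear lead can survive to the end.

\begin{lemma}\label{lem:grow}
On $\{U_{T+1} \geq 2h\}$ we have $\bbP_T(U_\tau \geq h) \geq 1/2$.
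\end{lemma}

\begin{lemma}\label{lem:lock}
On $\{U_\tau \geq h\}$ we have $\bbP_{\tau-1}(Z_{n+1} > 0) \geq 1/(10\log(n))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Lower bound.} Assume \eqref{eq:small}. First consider the bandit in which action $1$ always pays $g = k/(6(k+H_n))$ and the others pay zero. While $\theta_{t,1} \leq 1$ we have $\pi_{t,1} \leq e/k \leq 1/2$. By Markov's inequality,
\[
\bbP(\theta_{n+1,1} > 1) \leq \E\Bigl[\sum_{t=1}^n \eta_tg\,\ind\{A_t = 1,\ \theta_{t,1} \leq 1\}\Bigr] \leq \frac{egH_n}{k} \leq \frac12 \,.
\]
So $\E[R_{n+1}] \geq g/4$. This settles the case $H_n < k/64$.

Otherwise $T$ is defined and $T \geq 2q^2$. By \eqref{eq:small}, $H_{t-1} \geq (1 - q/t)H_t$. Using $-\log(1-z) \leq z + z^2$ for $z \in [0,1/2]$,
\[
H_n \leq H_T\exp\Bigl(\sum_{t=T+1}^n\Bigl(\frac qt + \frac{q^2}{t^2}\Bigr)\Bigr) \leq \frac{ek}{32}\Bigl(\frac nT\Bigr)^q \,.
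\]
The first bandit therefore has $\E[R_{n+1}] \geq (T/n)^q/48$.

On the Bernoulli bandit, $Z_{n+1} > 0$ implies that $\pi_{n+1,1} \leq 1/2$ and so $R_{n+1} \geq \Delta/2$. Lemmas~\ref{lem:start}--\ref{lem:lock} give
\[
\E[R_{n+1}] \geq \frac{\exp(-12K)}{160\log(n)}\sqrt{\frac kT} \,.
\]
The lower bound follows because a maximum dominates a weighted geometric mean:
\[
\max\left\{\Bigl(\frac Tn\Bigr)^q,\ \sqrt{\frac kT}\right\} \geq \Bigl(\frac Tn\Bigr)^{\frac{q}{2q+1}}\Bigl(\frac kT\Bigr)^{\frac{q}{2q+1}} = \Bigl(\frac kn\Bigr)^{\frac{q}{2q+1}} \,.
\]

\emph{Upper bound.} Let $\delta = 1/n$ and define $\eps$ by $\eps^{2+1/q} = 500q2^qkL/n$. We may assume that $\eps < 1$. Take
\[
\eta_t = \frac{k}{t_0}\Bigl(\frac{t}{t_0}\Bigr)^{q-1} \qquad\text{with}\qquad t_0 = \frac{500q2^qkL}{\eps^2} = n\eps^{1/q} \,.
\]
Then $\eta_t \leq k/(t_0\eps) \leq \eps/(500L)$ and $H_t \geq t\eta_t/q = (k/q)(t/t_0)^q$, so the schedule is $q$-regular. If $t \leq t_0$, then $\eta_t \leq k/t_0$. If $t > t_0$, then $t - 1 \geq t/2$ and $\eta_t \leq (k/t_0)(t/t_0)^q \leq q2^qH_{t-1}/t_0$. In both cases $\eta_t \leq \eps^2(k+H_{t-1})/(500kL)$, so \eqref{eq:cond} holds. Finally, $H_n \geq k/(q\eps)$ gives $r_{n+1} \leq q\eps$, and Theorem~\ref{thm:upper} shows that $\E[R_{n+1}] \leq Cq\eps + 1/n$.
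\end{proof}

\begin{remark}
For non-increasing schedules the assumption $\eta_t \leq 1$ can be dropped at the cost of another logarithm. If $\eta_1 \leq 2\log(2kn)$, rescale the rewards. Otherwise let action $1$ always pay $1$ and the others always pay $1/2$. After the first round, the logit of $A_1$ leads all others by at least $\log(2kn)$, and the lead grows whenever $A_1$ is played again. So with probability at least $1/4$ the same suboptimal action is played in every round and $R_{n+1} \geq 1/4$.
\end{remark}

\section{Proof of Lemma~\ref{lem:facts}}\label{sec:facts}

Part (i) holds because only the first two actions are ever rewarded and their means are at least $1/2$. For the same reason, every action $a \geq 3$ has logit $-S_t/(k-2) \leq 0$. Hence
\begin{equation}\label{eq:W}
p_tW_t = 2w_t\cosh(Z_t/2) \qquad\text{and}\qquad (1-p_t)W_t = (k-2)\exp\Bigl(-\frac{S_t}{k-2}\Bigr) \leq k \,.
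\end{equation}
It follows that $1 - p_t \leq k/(2w_t)$ and $w_{t+1} \leq w_t + w_t(1-p_t) \leq w_t + k/2$. Thus $w_t \leq n^2$ and $S_t \leq 4\log(n) \leq 4k$. Substituting in \eqref{eq:W} gives $(1-p_t)W_t \geq ck$. Also $u_{t+1,1} \leq u_{t,1}\exp(\eta_t\pi_{t,1}) \leq u_{t,1} + 2\gamma_t \leq u_{t,1} + 1$, so $u_{t,1} \leq n^2$. This proves (ii).

For (iii),
\[
\gamma_t \by{a}{\leq} \frac{C}{kp_t}\,\E_{t-1}[S_{t+1} - S_t] \by{b}{\leq} C\Bigl(\frac1k + e^{-S_t/2}\Bigr)\E_{t-1}[S_{t+1} - S_t] \,,
\]
where (a) uses (i) and (ii), and (b) uses $1/p_t \leq 1 + k/w_t$, which follows from \eqref{eq:W}. The increments of $(S_t)$ lie in $[0,1]$, so on every sample path
\[
\sum_{t=1}^n\Bigl(\frac1k + e^{-S_t/2}\Bigr)(S_{t+1} - S_t) \leq 4 + e^{1/2}\int_0^\infty e^{-z/2}\,dz \leq 8 \,.
\]
Taking conditional expectations proves (iii).

\section{Proof of Lemma~\ref{lem:start}}

We use a change of measure that lowers the mean of action $1$, more strongly in rounds with a larger learning rate.

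\paragraph{Step 1: The new measure}
At least $2Kk$ of $\eta_1,\ldots,\eta_T$ are positive. By continuity there is a $\sigma > 0$ such that
\[
\alpha_t = \min(1,\eta_t/\sigma) \qquad\text{satisfies}\qquad \sum_{t=1}^T\alpha_t^2 = Kk \,.
\]
At most $Kk$ rounds have $\eta_t > \sigma$, and by \eqref{eq:small} they contribute at most $k/128$ to $H_T$. Applying Cauchy--Schwarz to the remaining rounds gives $Kk\sigma^2 \geq (k/128)^2/T$. That is,
\begin{equation}\label{eq:sigma}
K\sigma \geq \sqrt K\Delta/128 = 128h \,.
\end{equation}
Let $I_t$ be the event that $\sum_{s<t}\eta_sY_s \leq 1/4$. On $I_t$ every logit lies in $[-1/4,1/4]$, so $\pi_{t,a} \in [1/(2k),2/k]$ for all $a$. Let $\bbQ$ be the law of the first $T$ rounds when the mean of action $1$ is changed to $(1-\alpha_t)/2$ in each round $t$ for which $I_t$ holds. Write $y_t = \bbQ(Y_t = 1 \mid \cF_{t-1})$. On $I_t$ we have $y_t \in [1/(4k),2/k]$. By Markov's inequality,
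\begin{equation}\label{eq:I}
\bbQ(I_{T+1}^c) \leq 4\,\E_\bbQ\Bigl[\sum_{t=1}^T\eta_tY_t\ind_{I_t}\Bigr] \leq \frac{8H_T}{k} \leq \frac14 \,.
\end{equation}

\paragraph{Step 2: The lead under $\bbQ$}
The update rule gives
\[
Z_{t+1} - Z_t = \eta_tY_t\bigl(\ind_{A_t=2} - \ind_{A_t=1} - (\pi_{t,2} - \pi_{t,1})\bigr) \,.
\]
We claim that on $I_t$,
\begin{equation}\label{eq:rec}
Z_{t+1} \geq (1+\beta_t)Z_t + \xi_t \,,
\end{equation}
where $\beta_t \in [0,\eta_t/k]$ is $\cF_{t-1}$-measurable, and under $\bbQ$ the variable $\xi_t$ has conditional mean at least $\sigma\alpha_t^2/(8k)$ and conditional variance at most $8\sigma^2\alpha_t^2/k$.

If $\eta_t > \sigma$, then $\alpha_t = 1$ and action $1$ pays zero, so we can take $\beta_t = 0$ and $\xi_t = \sigma Y_t/2$. Otherwise $\eta_t = \sigma\alpha_t$, and the conditional mean of $Z_{t+1} - Z_t$ is
\[
\eta_t(\pi_{t,2} - \pi_{t,1})(1/2 - y_t) + \eta_t\pi_{t,1}\alpha_t/2 \,.
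\]
By the mean value theorem, $\pi_{t,2} - \pi_{t,1}$ equals $Z_t$ times a number in $[0,2/k]$. The first term therefore has the form $\beta_tZ_t$. Define $\xi_t$ by equality in \eqref{eq:rec}. Its conditional mean is at least $\sigma\alpha_t^2/(4k)$ and its conditional variance is at most $4\eta_t^2y_t$, which proves the claim.

Set $\beta_t = \xi_t = 0$ off $I_t$, and let $\Pi_t = \prod_{s \leq t}(1+\beta_s)$. This is $\cF_{t-1}$-measurable and lies in $[1,2]$. Dividing \eqref{eq:rec} by $\Pi_t$ and summing shows that on $I_{T+1}$,
\[
\frac{Z_{T+1}}{\Pi_T} \geq \frac{K\sigma}{16} + \sum_{t=1}^T\frac{\xi_t - \E_\bbQ[\xi_t \mid \cF_{t-1}]}{\Pi_t} \,.
\]
The last sum has mean zero and variance at most $8K\sigma^2$. By Chebyshev's inequality it is below $-K\sigma/32$ with probability at most $2^{13}/K \leq 1/4$. Together with \eqref{eq:I}, this shows that the event $E = I_{T+1} \cap \{Z_{T+1} \geq K\sigma/32\}$ has $\bbQ(E) \geq 1/2$. On $E$, by \eqref{eq:sigma},
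\[
U_{T+1} = u_{T+1,2}\bigl(e^{Z_{T+1}} - 1\bigr) \geq Z_{T+1}/2 \geq 2h \,.
\]

\paragraph{Step 3: Returning to $\bbP$}
The relative entropy between Bernoulli distributions with means $z$ and $z'$ is at most $(z-z')^2/(z'(1-z'))$. By the chain rule on $\cF_T$,
\[
\operatorname{KL}(\bbQ,\bbP) \leq \sum_{t=1}^T\frac2k\cdot\frac{16}{3}\Bigl(\frac{\alpha_t}{2} + \Delta\Bigr)^2 \leq \frac{32}{3}\Bigl(\frac K2 + 2\Bigr) \leq 6K \,.
\]
The data processing inequality gives $\bbQ(E)\log(1/\bbP(E)) \leq \operatorname{KL}(\bbQ,\bbP) + \log(2)$. Hence $\bbP(E) \geq \exp(-12K)/4$.

\section{Proof of Lemma~\ref{lem:grow}}

For $T < t < \tau$ we have $0 < Z_t < 6$. We bound the drift and the variance of $(U_t)$ in these rounds.

\paragraph{Step 1: Drift}
Let $\bar\mu = \E_{t-1}[Y_t] \leq \mu_1$ and $\eta = \eta_t$. Because the rewards are binary,
\[
\E_{t-1}[u_{t+1,a}] - u_{t,a} = \frac{F(\pi_{t,a},\mu_a)}{W_t} \,, \qquad\text{where}\qquad F(y,m) = \bar\mu\,\frac{e^{\eta y} - 1}{y} - m(1 - e^{-\eta})e^{\eta y} \,.
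\]
The function $F(\cdot,\mu_1)$ is non-increasing on $(0,1]$, since $1 - e^{-\eta} \geq \eta/2$ and
\[
\partial_yF(y,\mu_1) = \bar\mu\int_0^\eta ze^{zy}\,dz - \mu_1\eta(1 - e^{-\eta})e^{\eta y} \leq \mu_1\eta e^{\eta y}\Bigl(\frac\eta2 - (1 - e^{-\eta})\Bigr) \,.
\]
As $\pi_{t,1} < \pi_{t,2}$, we get $F(\pi_{t,1},\mu_1) \geq F(\pi_{t,2},\mu_1) \geq F(\pi_{t,2},\mu_2) - 3\eta\Delta$. Therefore
\begin{equation}\label{eq:Udrift}
\E_{t-1}[U_{t+1} - U_t] \geq -3\Delta\gamma_t \,.
\end{equation}

\paragraph{Step 2: Variance}
Let $\phi_t = 1/(w_t(k+w_t))$. By \eqref{eq:W} and $W_t \geq k$, we have $(k+w_t)/2 \leq W_t \leq C(k+w_t)$ for $T<t<\tau$. Also $u_{t,1} + u_{t,2} = 2\cosh(Z_t/2)/w_t \leq C/w_t$. Hence \eqref{eq:u} gives
\begin{equation}\label{eq:Uvar}
\E_{t-1}[(U_{t+1} - U_t)^2] \leq C\eta_t^2\phi_t \,.
\end{equation}
Next,
\[
\E_{t-1}[\phi_{t+1}] \by{a}{\leq} \phi_t\Bigl(1 - \frac{\eta_tp_t(1-p_t)}{8}\Bigr) \by{b}{\leq} \phi_t\Bigl(1 - \frac{c\eta_tkw_t}{(k+w_t)^2}\Bigr) \by{c}{\leq} \phi_t - \frac{c\eta_t\phi_t^{3/2}}{\sqrt k} \,.
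\]
Here (a) uses $\phi_{t+1} \leq \phi_t\exp(-(S_{t+1} - S_t)/2)$ and Lemma~\ref{lem:facts}(i). Step (b) uses \eqref{eq:W} and Lemma~\ref{lem:facts}(ii). Step (c) holds because $w_t \geq 1$, so that $kw_t \geq (k+w_t)/2$.

Let $f_t = \E_T[\phi_t\ind_{t<\tau}]$. By Jensen's inequality, $f_{t+1} \leq f_t(1 - c\eta_t\sqrt{f_t/k})$. With the convention $0^{-1/2} = \infty$, this implies that $f_{t+1}^{-1/2} \geq f_t^{-1/2} + c\eta_t/\sqrt k$ for a smaller $c$. Since $f_{T+1} \leq 1/k$ and $H_T + \eta_t \leq k$,
\[
f_t^{-1/2} \geq \frac{k + c(H_{t-1} - H_T)}{\sqrt k} \geq \frac{cH_t}{\sqrt k} \,.
\]
Combining this with \eqref{eq:Uvar} and \eqref{eq:small},
\begin{equation}\label{eq:total}
\E_T\Bigl[\sum_{T<t<\tau}(U_{t+1} - U_t)^2\Bigr] \leq Ck\sum_{t=T+1}^n\frac{\eta_t^2}{H_t^2} \leq \frac{Cq^2k}{T} = Cq^2\Delta^2 \,.
\end{equation}

\paragraph{Step 3: Conclusion}
Write $U_\tau - U_{T+1}$ as the sum of its predictable part and its martingale part. If $U_{T+1} \geq 2h$ and $U_\tau < h$, then one of these is below $-h/2$. For the first we use \eqref{eq:Udrift}, Lemma~\ref{lem:facts}(iii) and Markov's inequality. For the second we use \eqref{eq:total} and Chebyshev's inequality. When $C_0$ is large enough,
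\[
\bbP_T(U_\tau < h) \leq \frac{C\Delta}{h} + \frac{Cq^2\Delta^2}{h^2} \leq \frac{C}{\sqrt K} + \frac{Cq^2}{K} \leq \frac12 \,.
\]

\section{Proof of Lemma~\ref{lem:lock}}\label{sec:lock}

If $\tau = n+1$, then $U_\tau \geq h$ already implies that $Z_{n+1} > 0$. So suppose that $\tau \leq n$, which means that $Z_\tau \geq 6$. Let $\tau'$ be the first $t \geq \tau$ such that $\theta_{t,1} > \theta_{\tau,1} + 1$ or $t = n+1$. For $\tau \leq t < \tau'$,
\begin{equation}\label{eq:held}
u_{t,1} \geq h/e \qquad\text{and}\qquad \frac{\pi_{t,1}}{p_t} \leq e^{-Z_t} = e^{2\theta_{t,1} - S_t} \leq e^{-4}e^{-(S_t - S_\tau)} \,.
\end{equation}
In these rounds,
\[
\E_{t-1}[D_{t,1}] \by{a}{\leq} \frac{\Delta\gamma_t}{u_{t,1}} + \eta_t\pi_{t,1}(1-p_t) \by{b}{\leq} \frac{e\Delta\gamma_t}{h} + 2e^{-4}e^{-(S_t - S_\tau)}\E_{t-1}[S_{t+1} - S_t] \,,
\]
where (a) uses \eqref{eq:D} and $R_t \leq \Delta + 1 - p_t$, and (b) uses \eqref{eq:held} and Lemma~\ref{lem:facts}(i). On every sample path, $\sum_{t \geq \tau}e^{-(S_t - S_\tau)}(S_{t+1} - S_t) \leq e$. Optional stopping and Lemma~\ref{lem:facts}(iii) now give
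\[
\E_{\tau-1}[\theta_{\tau',1} - \theta_{\tau,1}] \leq \frac{C}{\sqrt K} + 2e^{-3} \leq \frac12 \,.
\]
By Lemma~\ref{lem:facts}(ii), $\theta_{\tau,1} \leq S_\tau/2 \leq 2\log(n)$, so $\theta_{\tau',1} - \theta_{\tau,1} \geq -4\log(n)$. Let $P$ be the conditional probability that $\theta_{\tau',1} \leq \theta_{\tau,1} + 1$. Then $1/2 \geq (1 - P) - 4P\log(n)$, which gives $P \geq 1/(10\log(n))$. On this event $\tau' = n+1$ and $Z_{n+1} = S_{n+1} - 2\theta_{n+1,1} \geq Z_\tau - 2 > 0$.

\section{Related work and discussion}

The closest results are those of \citet{L26a,L26b}, both for a constant learning rate. The first studies a diffusion approximation and contains the construction on which our lower bound is modelled. The second treats discrete time and proposes increasing the rate. Other gap-dependent guarantees for constant rates are given by \citet{M23}, \citet{B25} and \citet{JO26}. The process $\exp(-\theta_{t,a})$ is used by \citet{L26a,L26b} and \citet{JO26} to bound the logits from below, and \citet{BP26} use the same coordinates for the noiseless flow. Our proof needs two-sided control of this process with no assumption on the gaps.

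The $\tilde O(\eps^{-3})$ sample complexity bounds of \citet{Y22} and \citet{LARV24}, applied to Algorithm~1, use non-increasing rates and involve the smallest probability that the run assigns to the optimal action. Theorem~\ref{thm:lower} shows that the exponent cannot be improved in the worst case with such rates. Corollary~\ref{cor:geo} improves it and has no trajectory-dependent constant. Rates of $\tilde O(\eps^{-2})$ are known for other algorithms, including variance-reduced policy gradient \citep{CPR26} and natural policy gradient with a generative model \citep{BK26}.

Growing step sizes have several precedents. Geometric growth is used for policy mirror descent by \citet{X22} and \citet{BK26}. With exact gradients, \citet{LARV24} use steps inversely proportional to the suboptimality, which resembles \eqref{eq:cond}. \citet{AIL25} explain warm-up for gradient descent through curvature. The lower bound here is caused by sampling noise and applies even when every step is small.

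\paragraph{Cumulative regret}
Warm-up also helps with the regret, as \citet{L26b} anticipated. Use \eqref{eq:geo} with $\eps = \Dmin/24$ and $\delta = 1/n$. On the event in Lemma~\ref{lem:track}, Lemma~\ref{lem:good}(iii) gives $\Delta_a \leq 12v_{t,a}$ for all $a$, so $R_t \leq 12\rho_t$. Hence
\[
\sum_{s \leq t}\eta_sR_s \leq 12k\sum_{s \leq t}\frac{\gamma_s}{X_s} \leq 24k\log(X_{t+1}) \leq 24k\log(1 + H_t/k) \,.
\]
Since $1/\eta_t$ is non-increasing, summation by parts gives $\sum_t R_t \leq 24\sum_t k/(k+H_{t-1})$. Splitting this sum at the end of the warm-up,
\[
\E\Bigl[\sum_{t=1}^nR_t\Bigr] = O\left(\frac{k\log(n)}{\Dmin^2} + \frac{k\log(n)^2}{\Dmin}\right) \,.
\]
When $\Dmax$ is of constant order, this improves on the bound $O(k\log(k)\log(n)^2/\Dmin^2)$ of \citet{L26b}. We make no claim of minimax optimal cumulative regret. The schedule in Corollary~\ref{cor:geo} spends a $1/\log(n)$ fraction of its rounds close to the uniform policy.

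\paragraph{Contexts and episodes}
Theorem~\ref{thm:upper} allows zero learning rates, so it applies to states that are visited only occasionally. Consider an episodic MDP with $d$ stages, $m$ states per stage and $k$ actions, in which the return from every stage lies in $[0,1]$. As in the dynamic policy gradient method of \citet{KWD24}, train a tabular softmax policy backwards, with $n$ episodes for each stage. When training stage $j$, the state at that stage is drawn independently in each episode from a distribution $\nu_j$ of full support, and the later stages are frozen. The logits of the drawn state are updated as in Algorithm~1, with the return in place of $Y_t$. Let $\nu_j^\star$ be the distribution of the state at stage $j$ under an optimal policy.

\begin{corollary}
Let $L = \log(10dmkn/\delta)$ and $n \geq 1000\,mkL\log(1/\eps)/\eps^2$. At each stage use the schedule \eqref{eq:geo} with $mk$ in place of $k$. With probability at least $1-\delta$, the suboptimality of the final policy is at most
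\[
C\eps\sum_{j=1}^d\Bigl(1 + \frac1m\sum_z\frac{\nu_j^\star(z)}{\nu_j(z)}\Bigr) \,.
\]
\end{corollary}

\begin{proof}
Fix a stage $j$ and a state $z$, and let $\nu = \nu_j(z)$. Condition on the frozen policies and on the drawn states $z_1,\ldots,z_n$. The logits at $z$ then follow Algorithm~1 with rates $\eta_t\ind_{z_t=z}$. Let $H_t'$ be the cumulative sum of these rates.

Since $L\eta_t \leq 1$, the process $\exp(L(\nu H_t/2 - H_t'))$ is a supermartingale with respect to the drawn states. So with probability at least $1 - e^{-L}$ we have $H_t' \geq \nu H_t/2 - 1$ for all $t$. This implies that
\[
1 + \frac{H_t'}{k} \geq \frac1\omega\Bigl(1 + \frac{H_t}{mk}\Bigr) \qquad\text{with}\qquad \omega = 2\max\Bigl(1,\frac{1}{m\nu}\Bigr) \,.
\]
The rates at $z$ therefore satisfy \eqref{eq:cond} with accuracy $\omega\eps$ and confidence $\delta/(2dm)$, and $k/(k+H_n') \leq \omega\eps$. By Theorem~\ref{thm:upper}, the final suboptimality of the bandit at $z$ is at most $C\omega\eps$ with probability at least $1 - \delta/(2dm)$. This bound is trivial if $\omega\eps \geq 1$.

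Take a union bound over $(j,z)$. The performance difference identity \citep{KL02} states that
\[
V^\star - V^\pi = \sum_j\sum_z\nu_j^\star(z)\bigl(Q_j^\pi(z,\pi_j^\star(z)) - V_j^\pi(z)\bigr) \,.
\]
Each bracket is at most the suboptimality of the corresponding bandit, which proves the claim.
\end{proof}

A contextual bandit has $d=1$ and $\nu_1^\star = \nu_1$. In this case plain REINFORCE needs $\tilde O(mk/\eps^2)$ samples, whatever the unknown distribution of the contexts. For an MDP with uniform $\nu_j$, accuracy $\eps$ takes $\tilde O(d^3mk/\eps^2)$ episodes. The bound of \citet[Theorem~4.2]{KWD24} is of order $\eps^{-8}$.

\paragraph{Limitations}
The upper bounds use the uniform initialisation. We do not know whether the logarithm in Corollary~\ref{cor:geo} is necessary. The lower bound concerns the last iterate under deterministic schedules, and it needs at least logarithmically many actions. The exponents for a fixed number of actions may be different.

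\end{document}
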